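\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The deterministic query complexity of\\ low-rank kernel approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{kernel methods, low-rank approximation, Nystr\"om method, query complexity}
\maketitle

\begin{abstract}
We determine, up to one logarithmic factor, how many entries of an $n\times n$ kernel matrix a deterministic algorithm must read to find a rank-$k$ approximation whose error is within a factor $1+\eps$ of the best possible.
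The result covers every unitarily invariant norm.
If $\phi(j)$ is the norm of a rank-$j$ projection and $\eps\le1$, the answer is $n^2\min\{1,\phi(k)/(\eps\phi(n))\}$.
For fixed $\eps$ our bounds match up to constants.
In the Frobenius norm, about $n^{3/2}\sqrt k/\eps$ entries are necessary and sufficient, whereas randomized algorithms need about $nk/\eps$.
The upper bound comes from a deterministic Nystr\"om method, which also removes the logarithmic gap between the known upper and lower bounds for kernel ridge regression and kernel $k$-means.
For the lower bound, we show that the entries of a random projection on any sparse pattern can be completed to a matrix of small operator norm.
\end{abstract}

\section{Introduction}

\subsection{Low-rank approximation of kernel matrices}

A kernel method sees its $n$ data points through a positive semidefinite (PSD) matrix $A\in\R^{n\times n}$, and each entry of $A$ costs one kernel evaluation.
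When $n$ is large, it is common to read a small part of $A$ and replace it by a matrix of low rank.
The standard construction is the Nystr\"om approximation \cite{WS01}, which takes a set $S$ of columns and returns
\begin{equation}\label{eq:nystrom}
N=A_{:,S}\,(A_{S,S})^{+}A_{S,:}\,.
\end{equation}

We are interested in guarantees that hold for every PSD matrix, with no assumption on its entries, coherence or spectrum.
Let $[A]_k$ be the rank-$k$ truncation of $A$ and let $\Phi$ be a unitarily invariant norm.
A \emph{relative-error approximation} is a matrix $B$ with
\begin{equation}\label{eq:goal}
\rank(B)\le k\qquad\text{and}\qquad \Phi(A-B)\le(1+\eps)\,\Phi(A-[A]_k).
\end{equation}

Randomized algorithms can find such a matrix from few entries.
Musco and Musco \cite{MM17} sample columns by ridge leverage scores and obtain \eqref{eq:goal} in the trace norm from $\tilde O(nk/\eps)$ entries, where $\tilde O$ suppresses logarithms.
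In the Frobenius norm, Musco and Woodruff \cite{MW17} gave the first sublinear algorithm and proved a lower bound of $\Omega(nk/\eps)$.
Bakshi, Chepurko and Woodruff \cite{BCW20} matched that bound up to logarithms.
Musco and Woodruff also observed that the operator norm requires $\Omega(n^2)$ entries, and asked which guarantees can be reached at sublinear cost \cite[Section 1.5]{MW17}.
A recent survey of randomized methods is \cite{EKN26}.

The same cost model has been studied for the learning problems themselves.
Fern\'andez, Woodruff and Yasuda \cite{FWY19} proved that kernel ridge regression needs $\Omega(nd_\lambda/\eps)$ entries, where
$d_\lambda=\tr\big(A(A+\lambda I)^{-1}\big)$ is the effective dimension, and that kernel $k$-means needs $\Omega(nk/\eps)$.
The upper bounds of \cite{MM17} exceed these by factors of $\log(d_\lambda/\eps)$ and $\log(k/\eps)$.

\subsection{Deterministic algorithms}

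A deterministic algorithm cannot fail, and the entries that it reads certify that its output is good for every PSD matrix consistent with them.
Much less is known about such algorithms.
Greedy pivoted Cholesky factorization reads only $O(nk)$ entries, but its worst-case error bound grows exponentially with $k$ \cite{HPS12}.
The deterministic column selection methods of \cite{BDM14,CEMMP15} have strong guarantees, but they read the whole matrix.

Reading the entries on the edges of an expander graph gives additive guarantees.
This was shown for matrix completion by Heiman, Schechtman and Shraibman \cite{HSS14}.
The work closest to ours is that of Bhattacharjee, Dexter, Musco, Ray, Sachdeva and Woodruff \cite{BDMRSW24}.
They approximate a PSD matrix with entries in $[-1,1]$ to error $\eps n$ in operator norm from $O(n/\eps^2)$ fixed entries.
That error does not shrink as $A$ approaches a matrix of rank $k$, so it does not give \eqref{eq:goal}.
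They also point out that column sampling seems hard to derandomize, since a deterministic algorithm has to look into $\Omega(n)$ different columns.

These results leave open whether a deterministic algorithm can achieve \eqref{eq:goal} from $o(n^2)$ entries, and if it can, how much it loses to a randomized one.

\subsection{Main results}

We answer both questions.
A query reveals one entry $A_{ij}=A_{ji}$ exactly, and it may depend on the earlier answers.

\begin{definition}[deterministic query complexity]
Let $Q_\Phi(n,k,\eps)$ be the least $q$ for which some deterministic algorithm, on every PSD matrix $A\in\R^{n\times n}$, makes at most $q$ queries and returns a matrix $B$ satisfying \eqref{eq:goal}.
\end{definition}

Write $\phi(j)$ for the value of $\Phi$ on an orthogonal projection of rank $j$.
The norm enters our bounds only through the ratio $\phi(k)/\phi(n)$.

\begin{theorem}\label{thm:main}
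There are absolute constants $c,C>0$ with the following property.
Let $\Phi$ be a unitarily invariant norm on $\R^{n\times n}$, let $1\le k<n$ and $\eps>0$, and put
\[
q^*=\min\left\{n^2,\ nk+\frac{n^2\,\phi(k)}{\eps\,\phi(n)}\right\}.
\]
Then
\begin{enumerate}
\item $Q_\Phi(n,k,\eps)\le C q^*$;
\item $Q_\Phi(n,k,\eps)\ge c\min\{1,\eps\}\,q^*$;
\item $Q_\Phi(n,k,\eps)\ge c\,q^*/\log n$.
\end{enumerate}
The algorithm in \textup{(1)} returns a PSD matrix, while the lower bounds allow any output of rank at most $k$.
\end{theorem}

The algorithm truncates the Nystr\"om approximation in the next theorem.
For a PSD matrix $M$, let $\tau_s(M)$ be the sum of all its eigenvalues except the $s$ largest.

\begin{theorem}\label{thm:nystrom}
Given an integer $s\ge1$ and query access to a PSD matrix $A\in\R^{n\times n}$, a deterministic algorithm makes $O(ns)$ queries and returns a Nystr\"om approximation $N$ on $O(s)$ columns such that
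\[
0\preceq A-N\preceq\frac{\tau_s(A)}{s}\,I .
\]
\end{theorem}

The randomized algorithm of \cite{MM17} uses $O(ns\log s)$ queries for this guarantee.
Removing the logarithm gives the following bounds.
They match the lower bounds of \cite[Theorems 3.1 and 4.5]{FWY19} up to constants, in the parameter ranges treated there.
We do not know of an earlier algorithm that does so, even a randomized one.

\begin{corollary}\label{cor:learning}
Let $0<\eps\le1$. There are deterministic algorithms for the following tasks.
\begin{enumerate}
\item \textup{(Kernel ridge regression)} Given $\lambda>0$ and $y\in\R^n$, but not $d_\lambda$, use $O(n+nd_\lambda/\eps)$ queries to find $\hat\alpha$ with $\|\hat\alpha-\alpha\|\le\eps\|\alpha\|$, where $\alpha=(A+\lambda I)^{-1}y$.
\item \textup{(Kernel $k$-means)} Use $O(nk/\eps)$ queries to find a $k$-clustering whose cost is at most $1+\eps$ times the optimum.
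\end{enumerate}
\end{corollary}

Theorem~\ref{thm:nystrom} is built from two known tools.
One is deterministic sparsification \cite{BSS12,CNW16}, in the form that preserves projection costs \cite{CEMMP15}.
The other is the merge-and-reduce scheme \cite{BS80,CM96}, which was used with random sampling for kernel dictionaries in \cite{CLV17}.
Part (2) of Theorem~\ref{thm:main} hides all-ones blocks in the identity matrix, as in the lower bounds of \cite{MW17,BDMRSW24}.

Part (3) needs a new construction.
In the Frobenius norm, hidden blocks matter only when they have size about $\sqrt{\eps n/k}$, and this leads to the weaker bound $n^{3/2}\sqrt{k/\eps}$.
We instead give the algorithm a matrix with two $k$-dimensional eigenspaces that share one large eigenvalue.
Once it has made its queries, we raise either eigenspace without changing any entry that it has read.
The difficulty is that the algorithm can learn both eigenspaces and adapt its queries to them.
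Proposition~\ref{prop:hide} overcomes this by treating all sparse patterns at once.

\subsection{Query complexity in common norms}

For $\eps\le1$, the quantity $q^*$ is of the order of the minimum of $n^2$ and the following expression.
\[
\begin{array}{c|c|c|c}
\text{trace norm}&\text{Frobenius norm}&\text{Schatten $p$-norm}&\text{operator norm}\\ \hline
\rule{0pt}{2.8ex} nk/\eps & n^{3/2}k^{1/2}/\eps & n^{2-1/p}k^{1/p}/\eps & n^2
\end{array}
\]
Thus, for fixed $k$ and $\eps$, every Schatten norm with $p<\infty$ admits a deterministic algorithm that reads $o(n^2)$ entries.
In the trace norm it does at least as well as the randomized algorithm of \cite{MM17}.
In the Frobenius norm with $\sqrt{k/n}\le\eps\le1$, comparison with \cite{MW17,BCW20} shows that randomness saves a factor of $\sqrt{n/k}$, up to logarithms.

\subsection{Computational complexity}

We work in exact arithmetic and charge a polynomial cost for an eigendecomposition.
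The algorithm of Theorem~\ref{thm:nystrom} then takes $n\cdot\mathrm{poly}(s)$ operations and returns $N$ in factored form.
So the algorithm of Theorem~\ref{thm:main} always runs in polynomial time, and in time linear in $n$ for the trace norm.
We do not claim a sublinear running time for the Frobenius norm.
Part (2) of Corollary~\ref{cor:learning} counts queries only, because it ends by solving an explicit $k$-means instance.
The lower bounds place no limit on computation.

\subsection{Organization of the paper}

Section~\ref{sec:nystrom} constructs the Nystr\"om approximation and proves Theorem~\ref{thm:nystrom}.
Section~\ref{sec:hide} proves the completion property of random projections.
Section~\ref{sec:lra} combines these to prove Theorem~\ref{thm:main}, and Section~\ref{sec:discussion} lists the questions that remain.
Corollary~\ref{cor:learning} is proved in Appendix~\ref{sec:appendix}.

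\subsection{Notation}

The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros.
Its operator, Frobenius and trace norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$, and $\langle M,M'\rangle=\tr(M^\top M')$.
All projections are orthogonal, and $\log$ is the natural logarithm.
For PSD $M$ we have $\tau_s(M)=\min_P\langle I-P,M\rangle$, where $P$ ranges over projections of rank at most $s$.
Hence for PSD matrices
\begin{equation}\label{eq:super}
\tau_s(M)+\tau_s(M')\le\tau_s(M+M').
\end{equation}

We use some standard facts from \cite{Bha97}.
A unitarily invariant norm is a symmetric norm of the vector of singular values, and it is nondecreasing in each of them.
By Ky Fan's dominance theorem, $\Phi(M)\le\Phi(M')$ whenever $\sum_{i\le j}\sigma_i(M)\le\sum_{i\le j}\sigma_i(M')$ for all $j$.
This and the triangle inequality give
\begin{equation}\label{eq:norms}
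\frac{\phi(n)}{n}\|M\|_*\le\Phi(M)\le\left\lceil\frac{\rank (M)}{k}\right\rceil\phi(k)\,\|M\| .
\end{equation}
By Weyl's inequality,
\begin{equation}\label{eq:weyl}
\sigma_k(M-B)\ge\sigma_{2k}(M)\qquad\text{whenever }\rank(B)\le k.
\end{equation}
Throughout, $\rho=\phi(k)/\phi(n)\in[k/n,1]$.
The constants $c_0,C_1,C_2,C_3$ and those hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Construction of the Nystr\"om approximation}\label{sec:nystrom}

Fix any factorization $A=X^\top X$, and let $x_1,\dots,x_n$ be the columns of $X$.
A query returns one inner product $\langle x_i,x_j\rangle$.
If $P_S$ is the projection onto the span of $\{x_i:i\in S\}$, then the matrix in \eqref{eq:nystrom} is $N=X^\top P_SX$. Therefore
\begin{equation}\label{eq:residual}
0\preceq N\preceq A,\qquad \|A-N\|=\|(I-P_S)X\|^2 .
\end{equation}
We will find $S$ by repeatedly cutting the current set of vectors into small blocks and discarding at least half of each block.

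\subsection{Reducing one block}

We use the following extension of the theorem of Batson, Spielman and Srivastava \cite{BSS12}.

\begin{lemma}[Cohen, Nelson and Woodruff {\cite[Section 4]{CNW16}}]\label{lem:cnw}
Let $z_1,\dots,z_b$ be vectors such that $M=\sum_i z_iz_i^\top$ satisfies $\|M\|\le1$ and $\tr M\le r$, where $r\ge1$.
For $0<\delta<1/2$, a deterministic polynomial-time algorithm finds weights $w_i\ge0$, of which $O(r/\delta^2)$ are nonzero, with $\|\sum_iw_iz_iz_i^\top-M\|\le\delta$.
\end{lemma}

The next lemma is a variant of the deterministic sketch in \cite{CEMMP15}.
We include a proof, since we need both of its conclusions for the same weights.

\begin{lemma}\label{lem:block}
Let $u_1,\dots,u_b$ be vectors, let $\Sigma=\sum_iu_iu_i^\top$, and let $0<\delta<1/2$.
From the Gram matrix of the $u_i$, one can deterministically compute weights $w_i\ge0$, at most $C_1s/\delta^2$ of them nonzero, such that $\Sigma'=\sum_iw_iu_iu_i^\top$ satisfies
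\begin{align}
\Sigma'&\succeq(1-\delta)\Sigma-\delta\,\frac{\tau_s(\Sigma)}{s}\,I,\label{eq:block1}\\
\langle I-P,\Sigma'\rangle&\le(1+5\delta)\langle I-P,\Sigma\rangle\quad\text{for all projections $P$ of rank at most $s$.}\label{eq:block2}
\end{align}
\end{lemma}

\begin{proof}
The Gram matrix determines the $u_i$ up to an isometry, which does not affect the conclusions.
Put $\tau=\tau_s(\Sigma)$.
If $\tau=0$, then $\rank(\Sigma)\le s$.
Lemma~\ref{lem:cnw}, applied to the vectors $(\Sigma^+)^{1/2}u_i$, gives $(1-\delta)\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma$, and we are done.

Suppose that $\tau>0$. Let $\gamma=\tau/s$, let $P_0$ project onto the top $s$ eigenvectors of $\Sigma$, and define
\[
z_i=\frac1{\sqrt2}\begin{pmatrix}(\Sigma+\gamma I)^{-1/2}u_i\\ \|(I-P_0)u_i\|/\sqrt\tau\end{pmatrix}.
\]
Both diagonal blocks of the PSD matrix $M=\sum_iz_iz_i^\top$ have norm at most $1/2$, so $\|M\|\le1$.
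Also $\tr M\le(s+\tau/\gamma+1)/2\le2s$.
Apply Lemma~\ref{lem:cnw} with accuracy $\delta/2$, and put $E=\Sigma'-\Sigma$.
The two diagonal blocks of the error give
\[
-\delta(\Sigma+\gamma I)\preceq E\preceq\delta(\Sigma+\gamma I),\qquad |\langle I-P_0,E\rangle|\le\delta\tau .
\]
This proves \eqref{eq:block1}.

For \eqref{eq:block2}, let $T$ project onto the sum of the ranges of $P$ and $P_0$.
Then $T-P_0\preceq I-P_0$ and $T-P\preceq I-P$ are projections of rank at most $s$. Hence
\begin{align*}
\langle I-P,E\rangle&=\langle I-P_0,E\rangle-\langle T-P_0,E\rangle+\langle T-P,E\rangle\\
&\le\delta\tau+\delta(\tau+s\gamma)+\delta\big(\langle I-P,\Sigma\rangle+s\gamma\big)\le5\delta\langle I-P,\Sigma\rangle,
\end{align*}
where the last step uses $s\gamma=\tau\le\langle I-P,\Sigma\rangle$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nystrom}}

To \emph{reduce} a list of vectors with accuracy $\delta$ means to read its Gram matrix, apply Lemma~\ref{lem:block}, and keep the vectors $\sqrt{w_i}\,u_i$ with $w_i>0$.
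Every vector that arises below is a known multiple of some $x_i$, so each inner product costs one query.
For $j\ge0$, set
\[
\delta_j=\frac1{20(j+1)^2},\qquad t_j=\lceil C_1s/\delta_j^2\rceil .
\]
Start with the list $x_1,\dots,x_n$. At stage $j=0,1,\dots$, let $n_j$ be the length of the current list.
\begin{itemize}
\item If $n_j>2t_j$, cut the list into blocks with sizes between $2t_j$ and $4t_j$. Reduce each block with accuracy $\delta_j$, join the results, and go to the next stage.
\item If $n_j\le2t_j$, reduce the whole list with accuracy $1/20$ and stop.
\end{itemize}
Let $S$ be the set of indices that survive, so that $|S|\le400C_1s$.
Read the columns in $S$ and return \eqref{eq:nystrom}.

Each stage before the last at least halves the list, so $n_j\le2^{-j}n$.
Stage $j$ makes at most $4t_jn_j$ queries. The total is therefore at most
\[
n|S|+\sum_{j\ge0}4t_j2^{-j}n=O\Big(ns\sum_{j\ge0}(j+1)^42^{-j}\Big)=O(ns).
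\]
In the same way, stage $j$ takes $n_j\cdot\mathrm{poly}(t_j)$ operations, and these sum to $n\cdot\mathrm{poly}(s)$.

It remains to bound the error.
Let $\Sigma_j$ be the sum of $uu^\top$ over the list at the start of stage $j$.
Then $\Sigma_0=XX^\top$, and $\tau:=\tau_s(\Sigma_0)=\tau_s(A)$.
Let $\eta_j$ be the accuracy used at stage $j$, so that $\sum_j\eta_j\le\pi^2/120+1/20<1/7$.

Sum \eqref{eq:block2} over the blocks of stage $j$, with a projection $P$ that attains $\tau_s(\Sigma_j)$.
This gives $\tau_s(\Sigma_{j+1})\le(1+5\eta_j)\tau_s(\Sigma_j)$, and so $\tau_s(\Sigma_j)\le e^{5/7}\tau\le3\tau$ for all $j$.
Next sum \eqref{eq:block1} over the blocks and use \eqref{eq:super} to get
\[
\Sigma_{j+1}\succeq(1-\eta_j)\Sigma_j-3\eta_j\frac\tau s\,I .
\]
By induction, the matrix $\Sigma_{\rm end}$ of the final list satisfies
$\Sigma_{\rm end}\succeq\frac67XX^\top-\frac{3\tau}{7s}I$.
If a unit vector $v$ is orthogonal to every $x_i$ with $i\in S$, then $v^\top\Sigma_{\rm end}v=0$, and hence $\|X^\top v\|^2\le\tau/s$.
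Thus $\|(I-P_S)X\|^2\le\tau/s$, and \eqref{eq:residual} finishes the proof. \qed

\medskip
Taking $X=Y$ gives a statement about column selection, which we need for the lower bound.

\begin{corollary}\label{cor:columns}
For every matrix $Y$ and integer $t\ge1$, there are at most $C_2t$ columns of $Y$ such that the projection $P$ onto their span satisfies
$\|(I-P)Y\|\le t^{-1/2}\|Y-[Y]_t\|_F$.
\end{corollary}

\section{Completing a projection from a sparse pattern}\label{sec:hide}

A \emph{pattern} is a symmetric set $G\subseteq[m]\times[m]$ of positions.
Its \emph{degree} is the largest number of its positions in one column.
We construct a projection whose entries on any pattern of small degree are also the entries of a matrix of small norm.
The pattern may depend on the projection.

\begin{prop}\label{prop:hide}
There are constants $0<c_0\le1/20$ and $C_3>0$ such that, for all integers $d\ge1$ and $1\le k\le c_0m$, some rank-$k$ projection $\Pi$ on $\R^m$ has the following properties.
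\begin{enumerate}
\item If $H$ projects onto at most $c_0m$ coordinates, then $\|H\Pi\|^2\le1/20$.
\item For every pattern $G$ of degree at most $d$, there is a symmetric matrix $K$ that agrees with $\Pi$ on $G$ and satisfies
\[
\|K\|\le C_3\,\frac{k+d\log m}{m}.
\]
\end{enumerate}
\end{prop}

Let $\mathcal N$ be the set of vectors in $\R^m$ with at most $d$ nonzero entries, all of them in $m^{-2}\mathbb Z\cap[-1,1]$.
For $m\ge3$ we have $|\mathcal N|\le(m(2m^2+1))^d\le m^{4d}$.
Put $\beta=2k+20d\log m$.
We first show that a random subspace has small overlap with every span of a few vectors from $\mathcal N$.

\begin{lemma}\label{lem:random}
If $c_0$ is small enough, there is a rank-$k$ projection $\Pi$ that has property \textup{(1)} and satisfies
\begin{equation}\label{eq:overlap}
\langle P,\Pi\rangle\le 4r\beta/m
\end{equation}
for every $r\ge1$ and every projection $P$ onto the span of at most $r$ vectors of $\mathcal N$.
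\end{lemma}

\begin{proof}
Let $\Gamma$ be an $m\times k$ matrix of independent standard Gaussians, and let $\Pi$ project onto its range.
We use the following bounds for an $a\times k$ standard Gaussian matrix \cite[Theorem II.13]{DS01}.
Its norm exceeds $\sqrt a+\sqrt k+u$ with probability at most $e^{-u^2/2}$.
If $a\ge k$, its least singular value is below $\sqrt a-\sqrt k-u$ with probability at most $e^{-u^2/2}$.
Assume that $c_0\le1/1600$, and consider three events.

The first is $\sigma_k(\Gamma)\ge\sqrt m/2$.
It fails with probability at most $e^{-m/32}$, and it implies $\Pi\preceq\frac4m\Gamma\Gamma^\top$.

The second is that every submatrix formed by $\lfloor c_0m\rfloor$ rows of $\Gamma$ has norm at most $\sqrt m/10$.
Taking $u=\sqrt m/20$ and a union bound, it fails with probability at most $(e/c_0)^{c_0m}e^{-m/800}$.

The third is that $\|P\Gamma\|_F^2\le r\beta$ for all $r$ and $P$ as in the statement.
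For a fixed $P$, this quantity is chi-squared with at most $rk$ degrees of freedom, so $\mathbb E\exp(\|P\Gamma\|_F^2/4)\le2^{rk/2}$.
By Markov's inequality, it exceeds $r\beta$ with probability at most $e^{rk/2-r\beta/4}=m^{-5dr}$.
There are at most $m^{4dr}$ choices of $P$ for each $r$.
So the third event fails with probability at most $\sum_{r\ge1}m^{-dr}\le1/(m-1)$.

Since $m\ge1/c_0$, the three failure probabilities sum to less than one when $c_0$ is small enough.
When all three events hold, $\|H\Pi\|^2\le\frac4m\|H\Gamma\|^2\le\frac1{25}$ and $\langle P,\Pi\rangle\le\frac4m\|P\Gamma\|_F^2\le4r\beta/m$.
\end{proof}

The next lemma is the dual form of property (2).
Its proof is a chaining argument in which a sparse matrix is approximated, at every scale, by its own columns.

\begin{lemma}\label{lem:chain}
Let $\Pi$ be as in Lemma~\ref{lem:random}.
Every symmetric matrix $Y$ with at most $d$ nonzero entries in each column satisfies $|\langle Y,\Pi\rangle|=O(\beta/m)\,\|Y\|_*$.
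\end{lemma}

\begin{proof}
Suppose first that all columns of $Y$ lie in $\mathcal N$.
Let $J=\lceil\log_2m\rceil$.
For each $j=0,\dots,J$, choose columns of $Y$ by Corollary~\ref{cor:columns} with $t=2^j$.
Let $P_j$ project onto the span of all the columns chosen for $0,\dots,j$, and let $P_{-1}=0$.
There are at most $C_22^{j+1}$ such columns, so \eqref{eq:overlap} gives
\begin{equation}\label{eq:level}
\langle P_j,\Pi\rangle=O(2^j\beta/m).
\end{equation}
Put $e_j=\|(I-P_j)Y\|$. Then $e_{-1}=\|Y\|$, and $e_j\le2^{-j/2}\|Y-[Y]_{2^j}\|_F$ for $j\ge0$.
In particular $e_J=0$, so $Y=P_JYP_J$ by symmetry.
Since the projections are nested,
\[
Y=\sum_{j=0}^JY_j,\qquad\text{where}\quad Y_j=P_j\,(Y-P_{j-1}YP_{j-1})\,P_j .
\]
The identity $Y-PYP=(I-P)Y+PY(I-P)$ shows that $-2e_{j-1}P_j\preceq Y_j\preceq2e_{j-1}P_j$.
Because $\Pi$ is PSD, \eqref{eq:level} now gives
\begin{equation}\label{eq:chain}
|\langle Y,\Pi\rangle|\le\sum_{j=0}^J2e_{j-1}\langle P_j,\Pi\rangle
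=O(\beta/m)\Big(\|Y\|+\sum_{j=0}^{J}2^je_j\Big).
\end{equation}

We bound the last sum by the usual proof of Stechkin's inequality.
Grouping the singular values into dyadic ranges gives $\|Y-[Y]_{2^j}\|_F\le\sum_{l\ge j}2^{l/2}\sigma_{2^l}(Y)$. Hence
\[
\sum_{j=0}^J2^je_j\le\sum_{l\ge0}2^{l/2}\sigma_{2^l}(Y)\sum_{j=0}^l2^{j/2}
\le4\sum_{l\ge0}2^l\sigma_{2^l}(Y)\le8\|Y\|_* .
\]
Together with \eqref{eq:chain}, this proves the claim when the columns lie in $\mathcal N$.

In general, scale $Y$ so that $\|Y\|_*=1$, which puts its entries in $[-1,1]$.
Round each entry toward zero to a multiple of $m^{-2}$.
The result $Y'$ is symmetric, its columns lie in $\mathcal N$, and $\|Y-Y'\|_F\le1/m$.
Thus $\|Y'\|_*\le2$ and $|\langle Y-Y',\Pi\rangle|\le\sqrt k/m\le\beta/m$.
The claim for $Y$ follows from the claim for $Y'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hide}]
Take $\Pi$ from Lemma~\ref{lem:random}, so that (1) holds.
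Consider the functional $Y\mapsto\langle Y,\Pi\rangle$ on the symmetric matrices supported in $G$.
By Lemma~\ref{lem:chain}, it has norm $O(\beta/m)$ with respect to the trace norm.
The Hahn--Banach theorem extends it to all symmetric matrices with the same norm.
The extension has the form $Y\mapsto\langle Y,K\rangle$ for a symmetric $K$, and its norm is $\|K\|$.
The two functionals agree on matrices supported in $G$, so $K$ agrees with $\Pi$ on $G$.
\end{proof}

\section{Low-rank approximation}\label{sec:lra}

\subsection{Proof of Theorem \ref{thm:main}(1)}

The residual $A-N$ can have rank close to $n$.
The following lemma shows that, after truncation, we pay for it in only $k$ directions.

\begin{lemma}\label{lem:truncate}
If $0\preceq N\preceq A\preceq N+\gamma I$, then
$\Phi(A-[N]_k)\le\Phi(A-[A]_k)+\gamma\,\phi(k)$.
\end{lemma}

\begin{proof}
The matrix $R=A-[N]_k$ is PSD. We claim that, for $1\le j\le n$,
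\begin{equation}\label{eq:fan}
\sum_{i\le j}\sigma_i(R)\le\sum_{i\le j}\sigma_{k+i}(A)+\gamma\min\{j,k\}.
\end{equation}
Since $R\preceq N-[N]_k+\gamma I$ and $N\preceq A$, we have $\sigma_i(R)\le\sigma_{k+i}(A)+\gamma$.
This gives \eqref{eq:fan} for $j\le k$.

For $j>k$, let $T$ project onto the span of the top $j$ eigenvectors of $R$ and the range of $[N]_k$.
Then $\rank(T)\le j+k$. Using $\sigma_i(N)\ge\sigma_i(A)-\gamma$, we get
\[
\sum_{i\le j}\sigma_i(R)\le\langle T,R\rangle=\langle T,A\rangle-\tr[N]_k
\le\sum_{i\le j+k}\sigma_i(A)-\sum_{i\le k}\big(\sigma_i(A)-\gamma\big),
\]
which is \eqref{eq:fan}.
By Ky Fan's theorem, $\Phi(R)$ is at most the norm of the diagonal matrix with entries $\sigma_{k+i}(A)+\gamma\mathbf 1\{i\le k\}$.
The triangle inequality finishes the proof.
\end{proof}

Now apply Theorem~\ref{thm:nystrom} with $s=\max\{k,\lceil n\rho/\eps\rceil\}$, and return $B=[N]_k$.
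Lemma~\ref{lem:truncate} applies with $\gamma=\tau_s(A)/s$. By \eqref{eq:norms},
\[
\gamma\,\phi(k)\le\frac{\phi(k)}{s}\|A-[A]_k\|_*\le\frac{n\rho}{s}\,\Phi(A-[A]_k)\le\eps\,\Phi(A-[A]_k).
\]
So \eqref{eq:goal} holds after $O(ns)=O(nk+n^2\rho/\eps)$ queries.
If this is more than $n^2$, we read all of $A$ instead. \qed

\subsection{Proof of Theorem \ref{thm:main}(2)}

For the rest of this section, fix a deterministic algorithm that achieves \eqref{eq:goal} with at most $q$ queries on every PSD input.
We will run it on a matrix $A_0$ and call its output $B$.
If a PSD matrix agrees with $A_0$ at every queried position, then the algorithm behaves identically on it, so $B$ must satisfy \eqref{eq:goal} for that matrix too.
We regard $(i,j)$ and $(j,i)$ as queried together, so there are at most $2q$ queried positions.

\begin{lemma}\label{lem:nk}
We have $q\ge nk/2$.
\end{lemma}

\begin{proof}
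Let $A_0$ be the Gram matrix of vectors $v_1,\dots,v_n\in\R^k$, any $k$ of which are linearly independent.
The optimal error is zero, so $B=A_0$.
Suppose that row $i$ has fewer than $k$ queried positions off the diagonal.
Choose $k-1$ indices other than $i$ that include the columns of all these positions.
Their vectors span a hyperplane $W$.
Replace $v_i$ by its reflection $v_i'$ in $W$.
The new Gram matrix has rank at most $k$ and agrees with $A_0$ on all queries, so it must also equal $B$.
But $v_i\notin W$, and since $n>k$ there is an index $j\ne i$ with $v_j\notin W$.
Then $\langle v_i-v_i',v_j\rangle\ne0$, a contradiction.
So every row has at least $k$ queried positions.
\end{proof}

Suppose that $\eps\ge1$, and let $b=\lceil4\eps/\rho\rceil\le5\eps/\rho$.
We claim that $q>n^2/(16b)$.
If $kb>n/8$, this follows from Lemma~\ref{lem:nk}.
So assume that $kb\le n/8$ and $q\le n^2/(16b)$, and take $A_0=I$.

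At least $n/2$ rows contain at most $4q/n\le n/(4b)$ queried positions.
From these indices we greedily choose $2k$ disjoint sets of size $b$, so that no position $(i,j)$ with $i\ne j$ in the same set is queried.
This is possible because, at each step, fewer than $2kb\le n/4$ indices have been used, and at most $n/4$ are excluded by the set under construction.

Form $A_1$ from $I$ by filling the principal blocks on the first $k$ sets with ones.
Form $A_2$ in the same way from the other $k$ sets.
Both matrices are PSD, agree with $I$ on all queries, and have optimal error at most $\phi(n)$.
Their average has $2k$ eigenvalues equal to $(b+1)/2$.
By convexity and \eqref{eq:weyl},
\[
\max_{a=1,2}\Phi(A_a-B)\ge\Phi\Big(\frac{A_1+A_2}2-B\Big)\ge\frac{b+1}2\,\phi(k)>2\eps\,\phi(n)\ge(1+\eps)\phi(n).
\]
This contradicts \eqref{eq:goal} and proves the claim.

Thus $q\ge n^2\rho/(80\eps)$, which with Lemma~\ref{lem:nk} proves part (2) for $\eps\ge1$.
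An algorithm for $\eps<1$ is also an algorithm for $\eps=1$, and replacing $\eps$ by $1$ multiplies $q^*$ by a factor of at least $\eps$. \qed

\subsection{Proof of Theorem \ref{thm:main}(3)}

By part (2) we may assume that $\eps\le1$.
Let $m=\lfloor n/2\rfloor$.
We may also assume that $k\le c_0m$, since otherwise Lemma~\ref{lem:nk} gives $q=\Omega(n^2)$.
Set
\[
\theta=\frac4\rho,\qquad \mu=800+12\eps\theta,\qquad d=\left\lceil\frac{2q}{c_0m}\right\rceil .
\]
We will show that
\begin{equation}\label{eq:target}
C_3\,\frac{k+d\log m}{m}>\frac1\mu .
\end{equation}
This suffices. By Lemma~\ref{lem:nk}, both $k$ and $d$ are $O(q/n)$, so \eqref{eq:target} gives
\[
q\log n=\Omega(n^2/\mu)=\Omega\big(\min\{n^2,n^2\rho/\eps\}\big),
\]
and Lemma~\ref{lem:nk} supplies the term $nk$ in $q^*$.
Suppose, then, that \eqref{eq:target} fails.

\medskip\noindent
\emph{Step 1: two inputs with the same answers.}
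Let $\Pi$ be given by Proposition~\ref{prop:hide} for $m$, $k$ and $d$.
For $m\times m$ matrices $M$ and $M'$, write $M\oplus M'$ for the block diagonal matrix, padded with a zero row and column if $n$ is odd.
Run the algorithm on
\[
A_0=I+\theta\,(\Pi\oplus\Pi).
\]
Let $G\subseteq[m]\times[m]$ consist of the positions queried in at least one of the two diagonal blocks.
Call an index \emph{light} if its column contains at most $d$ positions of $G$, and let $D$ project onto the light coordinates.
Since $|G|\le2q$, at most $c_0m$ indices are not light. Therefore
\begin{equation}\label{eq:heavy}
\|(I-D)\Pi\|^2\le1/20 .
\end{equation}

The positions of $G$ with two light indices form a pattern of degree at most $d$.
Because \eqref{eq:target} fails, some symmetric $K$ with $\|K\|\le1/\mu$ agrees with $\Pi$ on this pattern.
Hence $\Delta=\mu D(\Pi-K)D$ vanishes on all of $G$, and
\[
A_1=A_0+(\Delta\oplus0),\qquad A_2=A_0+(0\oplus\Delta)
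\]
agree with $A_0$ on every query.
Let $U$ be the permutation matrix that exchanges the two blocks, so that $A_2=UA_1U$. Define
\[
Z=\theta\Pi+\mu D\Pi D,\qquad L_1=Z\oplus\theta\Pi,\qquad E_1=I-(\mu DKD\oplus0),
\]
and let $L_2=UL_1U$ and $E_2=UE_1U$.
Then $A_a=L_a+E_a$ with $L_a\succeq0$ and $0\preceq E_a\preceq2I$.
In particular, $A_1$ and $A_2$ are PSD, and $B$ satisfies \eqref{eq:goal} for both.

\medskip\noindent
\emph{Step 2: separating the low-rank part.}
The matrices $E_a$ can make up a constant fraction of the optimal error, so we cannot simply discard them.
We use the symmetry between them instead.
Let $T$ project onto the smallest $U$-invariant subspace that contains the range of $L_1$ and the row and column spaces of $B$.
The ranges of $L_1$ and $L_2$ lie in the range of $Z\oplus Z$, and $\rank(Z)\le2k$. So $\rank(T)\le8k$.

Put $E_a'=(I-T)E_a(I-T)$.
Then $E_a-E_a'=TE_a+(I-T)E_aT$ is a sum of two matrices of rank at most $8k$ and operator norm at most $2$.
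By \eqref{eq:norms}, $\Phi(E_a-E_a')\le32\phi(k)$.

Since $T$ commutes with $U$, we have $E_2'=UE_1'U$.
If $M=TMT$, the nonzero singular values of $M+E_a'$ are those of $M$ together with those of $E_a'$.
For such $M$ we may therefore define
\[
f(M)=\Phi(M+E_1')=\Phi(M+E_2').
\]
The function $f$ is convex, depends only on the singular values of $M$, and is nondecreasing in each of them. Moreover,
\begin{equation}\label{eq:decouple}
|\Phi(A_a-B')-f(L_a-B')|\le32\,\phi(k)\qquad\text{whenever }B'=TB'T .
\end{equation}

For $x\ge0$, let $F(x)=f(0\oplus x\Pi)$.
This is the value of $f$ on a matrix with $k$ singular values equal to $x$ and the rest equal to zero.
By the choice of $\theta$,
\begin{equation}\label{eq:F}
F(0)\le2\phi(n)=\tfrac12\theta\,\phi(k),\qquad \theta\,\phi(k)\le F(\theta)\le\tfrac32\theta\,\phi(k).
\end{equation}
So the convex function $F$ has average slope at least $\phi(k)/2$ on $[0,\theta]$. It follows that
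\begin{equation}\label{eq:slope}
F(\theta+x)\ge F(\theta)+\tfrac12x\,\phi(k)\qquad\text{for all }x\ge0 .
\end{equation}

\medskip\noindent
\emph{Step 3: the optimal error.}
We have $(I-\Pi)D\Pi=-(I-\Pi)(I-D)\Pi$. The Courant--Fischer theorem and \eqref{eq:heavy} give
\[
\sigma_{k+1}(Z)\le\|(I-\Pi)Z(I-\Pi)\|=\mu\|(I-\Pi)D\Pi\|^2\le\mu/20 .
\]
Thus $Z-[Z]_k$ has rank at most $k$ and operator norm at most $\mu/20$.
For $B'=[Z]_k\oplus0$ we have $L_1-B'=(Z-[Z]_k)\oplus\theta\Pi$, and the triangle inequality gives $f(L_1-B')\le F(\theta)+\mu\phi(k)/20$.
The matrices $A_1$ and $A_2$ have the same spectrum, so by \eqref{eq:decouple},
\begin{equation}\label{eq:opt}
\Phi(A_a-[A_a]_k)\le F(\theta)+\Big(\frac\mu{20}+32\Big)\phi(k),\qquad a=1,2 .
\end{equation}

\medskip\noindent
\emph{Step 4: the error of the algorithm.}
The average $\bar L=(L_1+L_2)/2$ consists of two copies of $\theta\Pi+\frac\mu2D\Pi D$.
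For a unit vector $v$ in the range of $\Pi$, \eqref{eq:heavy} gives
\[
v^\top D\Pi Dv\ge(v^\top Dv)^2\ge(19/20)^2\ge9/10 .
\]
Hence $\sigma_{2k}(\bar L)\ge\theta+\frac9{20}\mu$, and \eqref{eq:weyl} gives the same lower bound on $\sigma_k(\bar L-B)$.
By the convexity and monotonicity of $f$, and by \eqref{eq:slope},
\[
\max_{a=1,2}f(L_a-B)\ge f(\bar L-B)\ge F\Big(\theta+\frac{9\mu}{20}\Big)\ge F(\theta)+\frac{9\mu}{40}\,\phi(k).
\]
Combining this with \eqref{eq:decouple}, \eqref{eq:goal} and \eqref{eq:opt}, we obtain
\begin{align*}
F(\theta)+\Big(\frac{9\mu}{40}-32\Big)\phi(k)
&\le(1+\eps)\Big(F(\theta)+\Big(\frac\mu{20}+32\Big)\phi(k)\Big)\\
&\le F(\theta)+\Big(\frac32\eps\theta+\frac\mu{10}+64\Big)\phi(k),
\end{align*}
where the last step uses \eqref{eq:F} and $\eps\le1$.
This says that $\mu\le768+12\eps\theta$, which contradicts the definition of $\mu$.
So \eqref{eq:target} holds. \qed

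\begin{remark}\label{rem:rankone}
For $k=1$ the logarithm is not needed.
Let $\Pi$ be the matrix with all entries equal to $1/m$, and let $K$ equal $\Pi$ on the pattern and zero elsewhere.
Then Proposition~\ref{prop:hide} holds with $\|K\|\le d/m$, and the proof above gives $Q_\Phi(n,1,\eps)=\Theta(q^*)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have shown that relative-error approximation of a kernel matrix does not require randomness or a full pass over its entries.
Its deterministic cost is governed by the single ratio $\phi(k)/\phi(n)$.
Randomness saves at most a constant factor in the worst-case query count for kernel ridge regression and kernel $k$-means, in the ranges covered by \cite{FWY19}.
It saves a polynomial factor for approximation in the Frobenius norm.

Our bounds match up to constants when $\eps$ is bounded below or $k=1$.
Otherwise a factor of at most $\log n$ remains.
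It comes from counting sparse vectors in Lemma~\ref{lem:random}, and we do not know whether an algorithm can gain part of it.

Some questions about efficiency also remain.
It would be useful to bring the running time in Theorem~\ref{thm:nystrom} down to the $\tilde O(ns^2)$ of the randomized method, and to analyze the algorithm in finite precision.
We also do not know whether the Frobenius norm admits a deterministic algorithm whose running time is close to its query complexity.

\appendix

\section{Supplemental proofs}\label{sec:appendix}

Both parts of Corollary~\ref{cor:learning} combine Theorem~\ref{thm:nystrom} with reductions from \cite{MM17}.

\subsection{Proof of Corollary \ref{cor:learning}(1)}

Let $\gamma=\eps\lambda$, and note that $d_\gamma\le d_\lambda/\eps$.
Read the diagonal of $A$.
For $s=1,2,4,\dots$, compute $N$ by Theorem~\ref{thm:nystrom} and set $\hat\tau=\tr A-\tr[N]_s$.
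Since $\sigma_i(A)-\tau_s(A)/s\le\sigma_i(N)\le\sigma_i(A)$, we have
\[
\tau_s(A)\le\hat\tau\le2\tau_s(A).
\]
Stop as soon as $\hat\tau\le\gamma s$. At that point $\|A-N\|\le\gamma$.

At most $2d_\gamma$ eigenvalues of $A$ are at least $\gamma$, and the others sum to at most $2\gamma d_\gamma$.
So if $s\ge4d_\gamma$, then $\tau_s(A)\le2\gamma d_\gamma$ and the stopping condition holds.
The last value of $s$ is therefore at most $\max\{1,8d_\gamma\}$, and the total number of queries is $O(n+nd_\lambda/\eps)$.

Return $\hat\alpha=(N+\lambda I)^{-1}y$.
Then $\hat\alpha-\alpha=(N+\lambda I)^{-1}(A-N)\alpha$, which has norm at most $(\gamma/\lambda)\|\alpha\|=\eps\|\alpha\|$. \qed

\subsection{Proof of Corollary \ref{cor:learning}(2)}

The kernel $k$-means cost of a clustering is $\langle I-P,A\rangle$, where $P$ projects onto the span of the indicator vectors of the clusters.
Since $\rank(P)\le k$, this cost is at least $\tau_k(A)$.
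Apply Theorem~\ref{thm:nystrom} with $s=\lceil k/\eps\rceil$, and let $R=A-N$.
For every such $P$,
\[
0\le\langle P,R\rangle\le k\,\tau_s(A)/s\le\eps\,\tau_k(A).
\]
Let $\hat P$ correspond to an optimal clustering for $N$, which can be found without further queries.
Let $P^*$ correspond to an optimal clustering for $A$. Then
\begin{align*}
\langle I-\hat P,A\rangle&\le\langle I-\hat P,N\rangle+\tr R\le\langle I-P^*,N\rangle+\tr R\\
&=\langle I-P^*,A\rangle+\langle P^*,R\rangle\le(1+\eps)\langle I-P^*,A\rangle ,
\end{align*}
as required. \qed

\end{document}
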